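# The Size of Interpolation Collectives: A Tight Oracle Separation from Craig Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checkers need interpolants that fit together: path interpolants, simultaneous abstractions, tree interpolants and other "collectives". We study the cost of obtaining them from ordinary Craig interpolants. If inconsistent pairs of size $s$ have interpolants of size $O(s^c)$, then repeated bisection gives path interpolants of size $O(s^{c^{\lceil\log n\rceil}})$ for any fixed number $n$ of formulae. We prove that, for every rational $c>1$, this exponent is optimal for Boolean circuits with suitable oracle gates. The lower bound applies to all the standard collectives and reaches $2^{s^{\Omega(1)}}$ when $n$ grows. Relative to the same oracle, all Craig interpolation problems have polynomial-size solutions although $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

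Without oracles, we show that polynomial-size collectives would put FewP in P/poly, and would give NP errorless average-case circuits of polynomial size under the uniform distribution. Polynomial-size Craig interpolants would already give such circuits with a small fraction of errors.

## 1 Introduction

Interpolation lets a model checker turn an infeasible execution into reusable assertions. A *Craig interpolant* of an inconsistent pair $(A,B)$ is a consequence of $A$ that contradicts $B$ and mentions only their common variables.

A program path $\phi_1,\ldots,\phi_n$ needs an assertion $I_i$ at every cut, subject to $I_{i-1}\wedge\phi_i\Rightarrow I_i$. Procedure summaries and transition abstractions need similar conditions. Gurfinkel, Rollini and Sharygina [9] call these conditions *collectives*. They relate them to one another and determine which labeled interpolation systems satisfy them. Such systems read all interpolants off one resolution refutation, so their size guarantee is only as good as that refutation.

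There is also a general route, which works with any method of interpolation: solve one binary problem, substitute the result, and continue [22,23]. Each interpolant then becomes part of the next input, so even a mild increase in size compounds. This raises a basic question:

> If every inconsistent pair has a small interpolant, must every inconsistent sequence have small collectives?

*Contribution 1:* We show that the answer is negative for circuits with black-box gates, that is, relative to an oracle (§3). For every rational $c>1$ we construct gates over which every inconsistent pair of size $s$ has an interpolant of size $O(s^c)$, while some inputs force every collective to have size $2^{s^{\Omega(1)}}$. For each fixed $n$, the worst-case exponent for path interpolants over these gates is exactly $c^{\lceil\log n\rceil}$. No reduction that works for all gates can therefore improve on bisection.

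Some restriction of this kind is unavoidable at present. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then strongest interpolants have polynomial size, and they satisfy all collectives.

The construction also bears on binary interpolation. Mundici [18] proved that polynomial-size Craig interpolants imply $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$. For strongest interpolants, polynomial size is equivalent to $\mathrm{NP}\subseteq\mathrm{P/poly}$ (see [6, Theorem 3.4]). It is natural to ask whether Craig interpolants admit the same characterization.

*Contribution 2:* We show that no relativizing proof can establish it (Corollary 1).

Without oracles, superpolynomial lower bounds need assumptions. The known ones rely on problems with special structure, such as unique witnesses or one-way functions.

*Contribution 3:* For ordinary propositional logic, we obtain superpolynomial lower bounds from average-case circuit hardness of any NP problem under the uniform distribution (§4). For Craig interpolants, we assume hardness against circuits that may err on a small fraction of inputs. For collectives, hardness against errorless circuits suffices, and so does $\mathrm{FewP}\not\subseteq\mathrm{P/poly}$.

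**Related Work.** The collectives are taken from [9], which does not study their minimum size. Schöning and Torán [24] extended Mundici's conclusion to UP, and Krajíček and Pudlák [16] obtained hard interpolation problems from cryptography. See [15] for a recent survey.

Homer and Selman [12] gave an oracle relative to which $\mathrm P\ne\mathrm{NP}$ and all disjoint NP pairs are separable. Oracle separations of UP from FewP go back to Beigel [3], and Watanabe [26] showed that $\mathrm P=\mathrm{UP}$ extends to any constant number of witnesses. These results concern uniform machines. Our upper bound must cover all the exponentially many pairs of each size, including those that are inconsistent only by an accident of the oracle.

We handle these pairs with layered random restrictions, an idea of Impagliazzo [14] developed by Hirahara and Nanashima [11]. We combine them with the decision-tree algorithm of Blum and Impagliazzo [5] and a witness bound that halves at each layer. The tools used in §4 are credited there. Hubáček, Naor and Yogev [13] proved a result in the spirit of Theorem 3 for total search problems.

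## 2 Interpolants and Collectives

Logarithms are binary, and $[n]=\{1,\ldots,n\}$.

**Formulae.** A *gate set* $\mathcal G$ is a set of Boolean functions, at most two of each arity. A *formula over $\mathcal G$* is a circuit built from variables, constants, $\wedge,\vee,\neg$ and gates of $\mathcal G$. Its *size* is its number of nodes and wires, so shared subformulae count once. The case $\mathcal G=\emptyset$ is propositional logic. Up to constant factors in size, formulae over a gate set are the same as circuits with an oracle.

We fix an integer function $\lambda(s)=\Theta(s\log s)$ such that a pair of total size $s$ can be coded, up to renaming of variables, in $\lambda(s)$ bits.

**Collectives.** Let $\Phi=(\phi_1,\ldots,\phi_n)$ be inconsistent. Its size is the sum of the sizes of its members. An *interpolant for* a part of $\Phi$ is a Craig interpolant of that part and the rest. Following [9], we consider five collectives.

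- ***Path interpolation (PI):*** interpolants $I_i$ for $\phi_1\cdots\phi_i$ such that $I_0=\top$, $I_n=\bot$ and $I_{i-1}\wedge\phi_i\Rightarrow I_i$.
- ***Simultaneous abstraction (SA):*** interpolants $J_i$ for the single formulae $\phi_i$ such that $J_1\wedge\cdots\wedge J_n$ is inconsistent.
- ***Generalized simultaneous abstraction (GSA):*** interpolants $J_i$ for $\phi_i$, $i<n$, and $J$ for $\phi_1\cdots\phi_{n-1}$, such that $\bigwedge_{i<n}J_i\Rightarrow J$.
- ***State-transition interpolation (STI):*** a path interpolant and interpolants $J_i$ for $\phi_i$, such that $I_{i-1}\wedge J_i\Rightarrow I_i$.
- ***Tree interpolation (TI):*** given a rooted tree on $[n]$, interpolants $I_i$ for the subtrees, with $\bot$ at the root, such that $\phi_i\wedge\bigwedge_{k\text{ child of }i}I_k\Rightarrow I_i$.

A collective *has polynomial size* if every inconsistent $\Phi$ of size $s$ has one whose members have size $s^{O(1)}$. The bound must be independent of $n$ and, for TI, of the tree. We use the same phrase for Craig interpolants.

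**Lemma 1.** *Over any gate set:*

1. *Each of the five collectives contains the non-root members of a tree interpolant for some tree on $[n]$.*
2. *If any of the five has polynomial size, then SA has polynomial size.*

*Proof.* (1) For PI and STI take a path. For SA and GSA take the star with root $n$.

(2) From GSA we get the simultaneous abstraction $J_1,\ldots,J_{n-1},\neg J$. STI and TI both supply path interpolants. If PI has polynomial size, so do Craig interpolants. Given a path interpolant, let $J_i$ be a Craig interpolant of $\phi_i$ and $I_{i-1}\wedge\neg I_i$. Every variable of $J_i$ occurs in $\phi_i$ and in another member of $\Phi$. Since $I_{i-1}\wedge J_i\Rightarrow I_i$, the $J_i$ are jointly inconsistent. ∎

**Proposition 1 (Bisection).** *Suppose that inconsistent pairs of size $s$ have interpolants of size $O(s^c)$, where $c\ge1$. For each fixed $n$, inconsistent sequences of $n$ formulae and size $s$ have path interpolants of size $O(s^{c^{\lceil\log n\rceil}})$.*

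*Proof.* Let $h=\lceil n/2\rceil$ and take an interpolant $I_h$ for $\phi_1\cdots\phi_h$. Recurse on
$$(\phi_1,\ldots,\phi_{h-1},\phi_h\wedge\neg I_h)\quad\text{and}\quad(I_h\wedge\phi_{h+1},\phi_{h+2},\ldots,\phi_n).$$
Both are inconsistent, have size $O(s^c)$, and have at most $\lceil n/2\rceil$ members. The variables of $I_h$ occur in both halves of $\Phi$, so no cut gains a common variable. ∎

## 3 Collectives over Black-Box Gates

Our main result matches Proposition 1 for every $n$.

**Theorem 1.** *For every rational $c>1$ there are a computable gate set $\mathcal G$ and a constant $\delta>0$ such that the following hold over $\mathcal G$.*

1. *Every inconsistent pair of size $s$ has a Craig interpolant of size $O(s^c)$.*
2. *For every $n\ge2$ there are inconsistent sequences of $n$ formulae, of arbitrarily large size $s$, for which every PI, SA, GSA, STI or TI collective has a member of size at least*
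$$\left(\frac{s}{3n}\right)^{c^{\lceil\log n\rceil}}.$$
3. *There are inconsistent sequences of arbitrarily large size $s$ for which every such collective has a member of size at least $2^{s^\delta}$.*

*The bounds for TI hold for every choice of tree.*

The idea is as follows. Each *name* has fewer than $n$ hidden witnesses, and each witness has one of $n$ colours. The formula $\phi_i$ says that a shared name has a witness of colour $i$. A collective must then identify a missing colour.

Binary interpolation is easier, because two claims about names with at most $K/2$ witnesses can be merged into one about names with at most $K$. We hide names of the first kind sparsely among names of the second kind, and repeat. Each increase of size from $s$ to $s^c$ uncovers only one layer.

**Stages.** Fix $c$; all constants may depend on it. The construction proceeds in stages. A stage has integer parameters $n\ge2$ and $t$. Put
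$$r=\lceil\log n\rceil-1,\qquad t_j=t^{c^j},\qquad Q_0=\lceil t_1\rceil,\qquad Q_{j+1}=2\lceil t_{j+2}\rceil Q_j^2,\qquad Q=Q_r,$$
$$v=\lceil\log(2nQ)\rceil,\qquad D=(n2^v+1)^n,\qquad p=\frac1{8QD^2}.$$
Let $\ell$ be the least integer with $(p/2)^r2^\ell\ge(nQ)^3$.

A *name* is a string $z\in\{0,1\}^\ell$. A *type* is a subset of $[n]\times\{0,1\}^v$ with at most $2^r$ elements. The first component of an element is its *colour*. Since $2^r<n$, there are at most $D$ types. For $0\le j\le r$, let $\mathcal T_j$ consist of the types with at most $2^{r-j}$ elements.

The recurrence gives $\log Q\le3(r+1)(2c)^{r+1}\log t$, so $v$ and $\ell$ are at most $n^{O(1)}\log t$. Hence there is a rational $\gamma\in(0,1]$ such that, for large $t$ and $n\le t^\gamma$,
$$\text{a name and a type can be written together in }t^{\min(1,c-1)/2}\text{ bits.}\tag{1}$$

Fix a computable sequence of stages, all with $n\le t^\gamma$, such that:

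- every $n\ge2$ occurs infinitely often;
- $n=\lfloor t^\gamma\rfloor$ holds infinitely often;
- each $t$ is at least the value $t_{r+1}$ of the preceding stage;
- the first $t$ is large enough for all the estimates below.

**Witness Gates.** A *world* of a stage assigns a type to every name. A *cell* is a triple $(z,i,y)$, and it is true if $(i,y)$ belongs to the type of $z$. At the end of the stage we choose one *actual* world.

The stage contributes a gate $W$ of arity $t$. Its first inputs encode a cell, and it returns the actual value of that cell. It ignores the remaining inputs and returns $0$ on invalid encodings. The hard instance is
$$\Phi=(\phi_1,\ldots,\phi_n),\qquad\phi_i=W(z,i,y_i),\tag{2}$$
where the $y_i$ are disjoint tuples of variables. It is inconsistent, since every type has fewer than $n$ elements. Its size lies between $t$ and $3nt$, and its only shared variables are those of $z$.

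**Interpolation Gates.** Fix $s_0$, below the first $t$, such that $\lambda(s)+s\le s^c$ for all $s\ge s_0$. For each $s\ge s_0$ we add a gate $G_s$ of arity $\lceil s^c\rceil$. Its input encodes a pair $(A,B)$ of size $s$, an assignment $x$ to the common variables, and possibly some advice. It returns $0$ on malformed inputs. The set $\mathcal G$ consists of these gates and the witness gates.

If $t_j\le s<t_{j+1}$ for some stage and some $0\le j<r$, then $G_s$ has *level $j$* in that stage. Every other $G_s$ is *exact*: it returns $1$ if and only if $A(x,\cdot)$ is satisfiable.

We define the gates in increasing order of $s$, and carry out a whole stage when $s$ reaches its parameter $t$. A pair of size $s$ uses only gates of arity below $s$, so the exact gates are well defined.

**Levels.** Consider one stage. Earlier witness gates and all $G_s$ with $s<t$ are now fixed functions. We choose sets
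$$\{0,1\}^\ell=Z_0\supseteq Z_1\supseteq\cdots\supseteq Z_r$$
and maps $\rho_j:Z_j\setminus Z_{j+1}\to\mathcal T_j$, in increasing order of $j$. A world is *$j$-admissible* if it extends $\rho_0,\ldots,\rho_{j-1}$ and gives every name in $Z_j$ a type in $\mathcal T_j$. A $(j+1)$-admissible world is also $j$-admissible. The actual world will be $r$-admissible.

Each gate of level $j$ will be a deterministic procedure that depends only on $\rho_0,\ldots,\rho_j$ and reads at most $2Q_j^2$ cells. It can be run in any world. The gate placed in $\mathcal G$ is the function that it computes in the actual world.

Formulae of size below $t_{j+1}$ contain $G_s$ only for $s<t_j$, and contain no gate of a later stage. The recurrence for $Q_j$ therefore gives the following invariant, for $0\le j\le r$.

> **(∗)** Once $\rho_0,\ldots,\rho_{j-1}$ are chosen, formulae of total size below $t_{j+1}$ have a meaning in every world. Evaluating them on an assignment reads at most $Q_j$ cells.

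The next lemma chooses $\rho_j$. It ensures that inconsistency in one world is explained by a short list of names. Its proof is in Appendix A.

**Lemma 2.** *Let $j<r$ and $|Z_j|\ge(p/2)^j2^\ell$. There are $Z_{j+1}$ and $\rho_j$, with $|Z_{j+1}|\ge p|Z_j|/2$, that have the following property.*

*Let $(A,B)$ have size $s$, where $t_j\le s<t_{j+1}$. Suppose it is inconsistent in a $j$-admissible world $\theta$ extending $\rho_j$. Then there is $X\subseteq Z_{j+1}$, with $|X|<2\lambda(s)$, such that $(A,B)$ is inconsistent in every $j$-admissible world extending $\rho_j\cup\theta|_X$.*

We can now define a gate $G_s$ of level $j$. Its advice $\alpha$ assigns types to fewer than $2\lambda(s)$ names. By (1), the whole input takes $O(s^{(c+1)/2}\log s)$ bits, so it fits. The gate repeats the following round $Q_j+1$ times.

1. Look for a $(j+1)$-admissible world that extends $\alpha$, agrees with all cells read so far, and makes $A(x,\cdot)$ satisfiable. This search reads no cells.
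2. If there is none, return $0$.
3. Otherwise take the first such world and satisfying assignment. Read the current values of the cells used by that evaluation of $A$.

If all rounds are completed, the gate returns $1$. By (∗) it reads at most $Q_j(Q_j+1)\le2Q_j^2$ cells, as required.

**Lemma 3.** *Let the actual world $\theta$ be $r$-admissible. Let $(A,B)$ be an inconsistent pair of size $s$, and let $G_s$ have level $j$. For some advice $\alpha$, the formula $G_s(A,B,x,\alpha)$ in the variables $x$ is a Craig interpolant of $(A,B)$.*

*Proof.* Take $X$ from Lemma 2 and put $\alpha=\theta|_X$. If $A(x,\cdot)$ is satisfiable, then $\theta$ itself passes step 1 in every round, and the gate returns $1$.

Suppose that $B(x,\cdot)$ is satisfiable. Let $R$ be the set of cells read by one satisfying evaluation in $\theta$, so $|R|\le Q_j$. Consider a round that selects a world $\theta'$ and an evaluation of $A$ using the cells $R'$. We claim that $\theta$ and $\theta'$ disagree somewhere on $R\cap R'$.

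Assume they agree there. They also agree on all names outside $Z_{j+1}\setminus X$; let $\theta''$ copy these common types. For names in $Z_{j+1}\setminus X$, make a cell true in $\theta''$ exactly when it lies in $R$ and is true in $\theta$, or lies in $R'$ and is true in $\theta'$. Each such name receives at most
$$2^{r-j-1}+2^{r-j-1}=2^{r-j}$$
elements. Thus $\theta''$ is $j$-admissible and extends $\rho_j\cup\alpha$. It agrees with $\theta$ on $R$ and with $\theta'$ on $R'$, so both satisfying evaluations remain valid in it. They use the same $x$ and disjoint local variables. Hence $A\wedge B$ is satisfiable in $\theta''$, contrary to the choice of $X$.

A cell on which $\theta'$ and $\theta$ disagree cannot have been read earlier. So every completed round reads a new cell of $R$. At most $Q_j$ rounds are completed, and the gate returns $0$. ∎

It remains to choose the types on $Z_r$. Lemma 2 and the choice of $\ell$ give $|Z_r|\ge(nQ)^3$.

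**Lemma 4.** *There is an $r$-admissible world in which every tree interpolant for (2), on any tree, has a member of size at least $t_{r+1}$.*

*Proof.* Give each name in $Z_r$ an independent, uniformly random one-element type.

Fix a tree and formulae $I_1(z),\ldots,I_n(z)$ of size below $t_{r+1}$, with $\bot$ at the root. Let $\sigma(z)$ be the least node whose formula is false while the formulae of all its children are true. Such a node always exists. If the formulae form a tree interpolant, then $\phi_{\sigma(z)}(z,\cdot)$ is unsatisfiable, so the type of $z$ has no element of colour $\sigma(z)$. By (∗), computing $\sigma(z)$ reads at most $nQ$ cells.

We reveal the random types in a sequence of trials. In each trial, choose an unrevealed $z\in Z_r$ and simulate the computation of $\sigma(z)$. Answer "false" for every cell of $z$. For a cell of any other name, reveal that name's type and answer correctly. Let $i$ be the result.

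Now reveal the element of $z$. Conditioned on everything seen so far, it is still uniform. With probability at least
$$\frac{2^v-nQ}{n2^v}\ge\frac1{2n},$$
it has colour $i$ and its cell was not read. In that case the simulation was the true computation, and the formulae are not a tree interpolant.

Each trial reveals at most $nQ+1$ names, so we can perform $\lfloor(nQ)^2/2\rfloor$ trials. The fixed formulae therefore form a tree interpolant with probability at most $e^{-\Omega(nQ^2)}$. Since $n,\ell,t_{r+1}\le Q$, there are only $2^{O(nQ\log Q)}$ choices of tree and formulae. For large $t$, a union bound leaves a world in which all of them fail. ∎

*Proof of Theorem 1.* In each stage take the actual world from Lemma 4. Every choice in the construction is a finite search for an object with a decidable property, so $\mathcal G$ is computable.

For item 1, a pair of size $s\ge s_0$ is interpolated by the single gate $G_s$, with some inputs set to constants. This follows from the definition if $G_s$ is exact, and from Lemma 3 otherwise. Smaller pairs have interpolants of bounded size.

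By Lemmas 1 and 4, every collective for (2) has a member of size at least $t_{r+1}=t^{c^{\lceil\log n\rceil}}$. The instance has size $s\le3nt$, which gives item 2.

For item 3, use the stages with $n=\lfloor t^\gamma\rfloor$. There $s\le3t^2$ and $t_{r+1}\ge2^{n^{\log c}}$, so $\delta=(\gamma\log c)/3$ works for large $t$. ∎

**Corollary 1.** *There is a computable oracle relative to which Craig interpolants have polynomial size, none of the five collectives has polynomial size, and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.*

*Proof.* Let the oracle evaluate the gates of $\mathcal G$. If $\mathrm{NP}\subseteq\mathrm{P/poly}$ held relative to it, the functions $\exists y_i\,\phi_i$ would have polynomial-size formulae. These form a simultaneous abstraction of (2), contradicting Theorem 1. ∎

## 4 Collectives of Propositional Logic

We now take $\mathcal G=\emptyset$ and ask what small collectives would imply. A set has *existential size* at most $s$ if it equals $\{x:\exists y\,\psi(x,y)\}$ for a formula $\psi$ of size at most $s$.

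Craig interpolation enlarges two disjoint sets of this kind to easily decidable sets that are still disjoint. Collectives preserve any bound on overlap.

**Lemma 5.** *Suppose that SA has polynomial size. Let $A_1,\ldots,A_n$ have existential size at most $s$, and let every $x$ lie in at most $m$ of them. Then there are formulae $C_i$ of size $\operatorname{poly}(n,s)$ such that $C_i$ accepts all of $A_i$, and every $x$ is accepted by at most $m$ of them.*

*Proof.* Write $A_i=\{x:\exists y_i\,\psi_i(x,y_i)\}$ with disjoint tuples $y_i$. Using fresh variables $b_i$, put
$$\phi_i=(b_i\to\psi_i)\quad(i\le n),\qquad\phi_{n+1}=\Big(\sum_ib_i>m\Big).$$
This sequence is inconsistent. Take a simultaneous abstraction $J_1(x,b_1),\ldots,J_n(x,b_n),J_{n+1}(b)$, and let $C_i(x)=J_i(x,1)$. Then $C_i$ accepts $A_i$, and $J_i(x,0)$ is always true. If more than $m$ of the $C_i$ accepted some $x$, setting $b_i=C_i(x)$ would satisfy all the $J_i$. ∎

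**Consequences of Small Collectives.** FewP is the class of NP languages having a verifier with polynomially many witnesses on every input.

**Theorem 2.** *Suppose that one of the five collectives has polynomial size in propositional logic.*

1. *If $V(x,y)$ has size $s$ and at most $m$ satisfying $y$ for every $x$, then $\exists y\,V$ has a formula of size $\operatorname{poly}(s,m)$. In particular, $\mathrm{FewP}\subseteq\mathrm{P/poly}$.*
2. *For every $L\in\mathrm{NP}$, length $k$ and $\varepsilon\in(0,1)$, some circuit of size $\operatorname{poly}(k,1/\varepsilon)$ answers "don't know" on at most an $\varepsilon$ fraction of $\{0,1\}^k$, and decides $L$ correctly on the rest.*

*Proof of item 1.* By Lemma 1, SA has polynomial size. For each prefix length, apply Lemma 5 to inputs $(x,u_1,\ldots,u_{m+1})$. The set $A_i$ expresses that the prefixes $u_1,\ldots,u_{m+1}$ are distinct and that $u_i$ extends to a witness for $x$. No input lies in all $m+1$ sets. So, among any $m+1$ distinct prefixes, the formulae $C_i$ identify one that extends to no witness.

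Now search for witnesses one bit at a time. After extending the current prefixes in both ways, discard prefixes until at most $m$ remain. At full length, test the survivors with $V$. The whole search is a circuit of size $\operatorname{poly}(s,m)$. ∎

Item 2 is proved in Appendix B. The conclusion of item 1 fails over the gate set of Theorem 1, since each formula in (2) has fewer than $n$ witnesses. It therefore does not follow from small Craig interpolants by any relativizing argument.

Item 2 gives a concrete source of hardness. If small circuits cannot soundly refute most random 3-CNF formulae at some large constant clause density, then none of the five collectives has polynomial size.

**Consequences of Small Craig Interpolants.** If errors are allowed, the average-case conclusion needs only binary interpolation. The proof, also in Appendix B, builds a pair whose inconsistency comes from a lucky choice of constants. Such pairs are what Lemma 2 had to control.

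**Theorem 3.** *Suppose that Craig interpolants have polynomial size in propositional logic. For every $L\in\mathrm{NP}$, length $k$ and $\varepsilon\in(0,1)$, some circuit of size $\operatorname{poly}(k,1/\varepsilon)$ agrees with $L$ on at least a $1-\varepsilon$ fraction of $\{0,1\}^k$.*

## 5 Conclusions

Craig interpolation guarantees that collectives exist, but over black-box gates a polynomial bound on its size does not carry over to them. For path interpolants with a fixed number of parts, the loss incurred by bisection is the best possible. A general method for small collectives must therefore use more than a size bound for binary interpolants, as the systems of [9] do by sharing one refutation.

Our separation is relative to an oracle, and our lower bounds for ordinary propositional logic are conditional. We leave open whether polynomial-size collectives imply $\mathrm{NP}\subseteq\mathrm{P/poly}$, and whether SA, PI and TI can be separated from one another by size.

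## References

1. S. Arora, B. Barak. *Computational Complexity: A Modern Approach.* Cambridge University Press, 2009.
2. P. Beame. A switching lemma primer. Technical report, University of Washington, 1994.
3. R. Beigel. On the relativized power of additional accepting paths. *Structure in Complexity Theory*, 1989.
4. S. Ben-David, B. Chor, O. Goldreich, M. Luby. On the theory of average case complexity. *JCSS* 44, 1992.
5. M. Blum, R. Impagliazzo. Generic oracles and oracle classes. *FOCS*, 1987.
6. B. ten Cate, L. Kuijer, F. Wolter. The size of interpolants in modal logics. arXiv:2511.04577, 2025.
7. J. Feigenbaum, L. Fortnow. Random-self-reducibility of complete sets. *SIAM J. Comput.* 22, 1993.
8. O. Goldreich, N. Nisan, A. Wigderson. On Yao's XOR-lemma. ECCC TR95-050, 1995.
9. A. Gurfinkel, S. F. Rollini, N. Sharygina. Interpolation properties and SAT-based model checking. *ATVA*, 2013.
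10. J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
11. S. Hirahara, M. Nanashima. On worst-case learning in relativized Heuristica. *FOCS*, 2021.
12. S. Homer, A. Selman. Oracles for structural properties: the isomorphism problem and public-key cryptography. *JCSS* 44, 1992.
13. P. Hubáček, M. Naor, E. Yogev. The journey from NP to TFNP hardness. *ITCS*, 2017.
14. R. Impagliazzo. Relativized separations of worst-case and average-case complexities for NP. *CCC*, 2011.
15. P. Koopmann, C. Wernhard, F. Wolter. Interpolation in classical propositional logic. arXiv:2508.11449, 2025.
16. J. Krajíček, P. Pudlák. Some consequences of cryptographical conjectures for $S^1_2$ and EF. *Inf. Comput.* 140, 1998.
17. C. Lautemann. BPP and the polynomial hierarchy. *Inf. Process. Lett.* 17, 1983.
18. D. Mundici. Tautologies with a unique Craig interpolant, uniform vs. nonuniform complexity. *Ann. Pure Appl. Logic* 27, 1984.
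19. M. Naor. Bit commitment using pseudorandomness. *J. Cryptology* 4, 1991.
20. N. Nisan, A. Wigderson. Hardness vs randomness. *JCSS* 49, 1994.
21. A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. *Feasible Mathematics II*, 1995.
22. P. Rümmer. Craig interpolation in program verification. arXiv:2602.08532, 2026.
23. P. Rümmer, H. Hojjat, V. Kuncak. The relationship between Craig interpolation and recursion-free Horn clauses. arXiv:1302.4187, 2013.
24. U. Schöning, J. Torán. A note on the size of Craig interpolants. *Dagstuhl Seminar Proceedings* 06451, 2007.
25. L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.* 47, 1986.
26. O. Watanabe. On hardness of one-way functions. *Inf. Process. Lett.* 27, 1988.

## A Properties of Random Restrictions

We need a many-valued form of Håstad's switching lemma [10]. We prove it by Razborov's encoding method [21,2].

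Let $Z$ and $\mathcal T$ be finite sets with $|\mathcal T|\le D$. Fix an ordered list of *patterns*: partial maps from $Z$ to $\mathcal T$, each defined on at most $Q$ names. A random restriction $\rho$ leaves each name free with probability $p=1/(8QD^2)$, and otherwise gives it a uniform value in $\mathcal T$, independently for different names.

Call $\rho$ *$d$-bad* if it has a total extension $\theta:Z\to\mathcal T$ such that:

- $\theta$ contains no pattern;
- for every set $X$ of fewer than $d$ free names, some pattern is consistent with $\rho\cup\theta|_X$.

**Lemma 6.** *A random restriction is $d$-bad with probability at most $2^{-d}$.*

*Proof.* For each bad $\rho$, fix a witnessing $\theta$. Start with $\alpha_0=\emptyset$. At step $k$, let $P_k$ be the first pattern consistent with $\rho\cup\alpha_{k-1}$. Let $X_k$ be the set of its names that this map leaves unassigned. It is nonempty, because $\theta$ does not contain $P_k$. Put $\alpha_k=\alpha_{k-1}\cup\theta|_{X_k}$.

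Badness lets us continue until at least $d$ names have been collected. Shorten the last $X_k$ so that the total is exactly $d$, and define
$$\rho^*=\rho\cup\bigcup_kP_k|_{X_k}.$$
For each collected name, record its position in its pattern, its value under $\theta$, and whether it is the last name of its $X_k$. There are at most $(2QD)^d$ possible records.

The record and $\rho^*$ determine $\rho$. Suppose that $\alpha_{k-1}$ has been recovered, and overwrite $\rho^*$ with it. The result extends $\rho\cup\alpha_{k-1}$, so it is inconsistent with all patterns before $P_k$. It is consistent with $P_k$, because later steps assign no name of $P_k$. This identifies $P_k$, and the record then gives $X_k$ and $\alpha_k$. Finally, freeing all the collected names recovers $\rho$.

Since $\Pr[\rho]\le(pD/(1-p))^d\Pr[\rho^*]$, the bad restrictions have total probability at most
$$\left(\frac{2QD^2p}{1-p}\right)^d\le2^{-d}.\qquad∎$$

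*Proof of Lemma 2.* Take $Z=Z_j$ and $\mathcal T=\mathcal T_j$. For a pair $(A,B)$ of size below $t_{j+1}$, let the patterns be the maps $P$ on at most $Q$ names such that $A\wedge B$ is satisfiable in every $j$-admissible world extending $P$.

By (∗), these patterns are determined before $\rho_j$ is chosen. A satisfying evaluation reads cells of at most $Q$ names. So $A\wedge B$ is satisfiable in a $j$-admissible world exactly when that world contains a pattern.

Choose $\rho_j$ as a random restriction, and let $Z_{j+1}$ be its set of free names. Apply Lemma 6 to each pair of size $s$ with $d=2\lambda(s)$. The probability that $\rho_j$ is bad for some pair is at most
$$\sum_{s\ge t}2^{\lambda(s)}2^{-2\lambda(s)}<\frac12.$$
The expected size of $Z_{j+1}$ is $p|Z_j|\ge2(nQ)^3\ge16$. By Chebyshev's inequality, its size is below half of this with probability at most $1/4$. Fix a restriction that avoids both events.

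If $(A,B)$ is inconsistent in $\theta$, then $\theta$ contains no pattern. Since $\rho_j$ is not bad, there is a set $X$ of fewer than $2\lambda(s)$ free names such that $\rho_j\cup\theta|_X$ is inconsistent with every pattern. Hence $(A,B)$ is inconsistent in every $j$-admissible world extending that map. ∎

## B Other Proofs

*Proof of Theorem 2, item 2.* We first prove the following claim, using random shifts in the manner of Lautemann [17].

> **(†)** If $E\subseteq\{0,1\}^k$ has existential size at most $s$ and density $\mu$, then some formula of size $\operatorname{poly}(s,k,1/\eta)$ accepts a superset of $E$ of density at most $\mu+\eta$.

Let $n=\lceil k/\eta^2\rceil$ and choose $u_1,\ldots,u_n\in\{0,1\}^k$ uniformly. By Hoeffding's inequality, a fixed $x$ lies in more than $(\mu+\eta)n$ of the sets $E\oplus u_i$ with probability at most $e^{-2k}<2^{-k}$. Fix shifts for which this happens to no $x$. Lemmas 1 and 5 give supersets $C_i$ of these sets with the same bound on overlap. Their average density is at most $\mu+\eta$. Shifting back one of least density proves (†).

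Apply (†) to $L\cap\{0,1\}^k$ with $\eta=\varepsilon/2$, and answer "no" outside the resulting superset. This answer is never wrong, and the nonmembers that it misses have density at most $\varepsilon/2$.

To answer "yes" we search for a witness, following [4]. Let witnesses have length $w$, and let $h:\{0,1\}^w\to\{0,1\}^{w+1}$ be a uniformly random affine map. The isolation lemma [25] says that, for every nonempty $Y\subseteq\{0,1\}^w$, there is $j\le w+1$ with the following property: with probability at least $1/8$, exactly one $y\in Y$ has $h(y)$ beginning with $j$ zeros.

Let $E_{j,b}$ be the set of pairs $(x,h)$ for which some witness $y$ for $x$ has $y_b=1$ and has $h(y)$ beginning with $j$ zeros. Approximate each $E_{j,b}$ by (†), with $\eta=\varepsilon/(32w(w+1))$. For each $j$, the answers spell a candidate witness.

By Markov's inequality, for all but an $\varepsilon/2$ fraction of the strings $x$, all these answers are correct with probability at least $15/16$ over $h$. For each such $x\in L$, some candidate is a witness with probability at least $1/16$. A fixed list of $O(k)$ maps $h$ therefore succeeds on all such $x$. Answer "yes" when a candidate passes the verifier, and "don't know" when neither answer applies. ∎

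*Proof of Theorem 3.* We use Yao's XOR lemma in the following form [8; 1, Chapter 19]. For $f:\{0,1\}^k\to\{0,1\}$, let $g(x_1,\ldots,x_m)=f(x_1)\oplus\cdots\oplus f(x_m)$. Suppose that a circuit of size $S$ agrees with $g$ on a fraction at least $1/2+\eta$ of the inputs, where $\eta>2(1-\varepsilon)^m$. Then a circuit of size $S\cdot\operatorname{poly}(km/(\eta\varepsilon))$ agrees with $f$ on a fraction at least $1-\varepsilon$.

Let $f$ be the indicator of $L\cap\{0,1\}^k$, and let $\mu$ be its density. We may assume that $k/\varepsilon$ is large. Put $m=\lceil(k/\varepsilon)^2\rceil$, choose a prime $q$ with $km\le q\le2km$, and let $n=q^4$.

**A generator.** We use the Nisan–Wigderson construction [20] with shifted inputs. Let $S_1,\ldots,S_n\subseteq\mathbb F_q^2$ be the graphs of the polynomials of degree at most $3$, restricted to $km$ fixed arguments. Two of these sets meet in at most $3$ points.

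Take a seed $\sigma\in\{0,1\}^{q^2}$ and shifts $u_1,\ldots,u_n\in\{0,1\}^{km}$. Split each $\sigma|_{S_i}\oplus u_i$ into $m$ strings of length $k$ and apply $f$ to each. This gives a vector $b(\sigma)$ consisting of $n$ blocks of $m$ bits. Let $G(\sigma)\in\{0,1\}^n$ list the parities of the blocks, so that
$$G(\sigma)_i=g(\sigma|_{S_i}\oplus u_i).$$

For a fixed seed and random shifts, the $nm$ bits of $b(\sigma)$ are independent with mean $\mu$. Put $\Delta=q\sqrt{nm}\le q^{7/2}$. By Hoeffding's inequality, the weight of $b(\sigma)$ differs from $\mu nm$ by more than $\Delta$ with probability at most $2e^{-2q^2}<2^{-q^2}$. Fix shifts for which the difference is at most $\Delta$ for every seed.

**A sparse superset of its range.** Only the ones of $b(\sigma)$ have NP witnesses. As in Feigenbaum and Fortnow [7], knowing the weight limits how many of them can be concealed. Let $E$ be the set of block-parity strings of vectors $b$ such that $b\le b(\sigma)$ coordinatewise for some seed $\sigma$, and $b$ has weight at least $\mu nm-\Delta$.

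The set $E$ contains the range of $G$. It has existential size $\operatorname{poly}(k,1/\varepsilon)$: guess $\sigma$, $b$, and a witness for each one in $b$. Each permitted $b$ arises from $b(\sigma)$ by deleting at most $2\Delta$ ones. Hence, for large $q$,
$$\log|E|\le q^2+2q^{7/2}\log(q^5+1)<n/2.$$

**An inconsistent pair.** As in Naor's commitment scheme [19], the bound $|E|^2<2^n$ gives a string $u$ with $E\cap(E\oplus u)=\emptyset$. Write existential definitions of these two sets with disjoint witness variables. By hypothesis they have an interpolant $C$ of size $\operatorname{poly}(k,1/\varepsilon)$.

Both $C(x)$ and $\neg C(x\oplus u)$ accept all of $E$, and their densities sum to $1$. So one of them accepts every output of $G$ and at most half of all strings.

**Reconstruction.** The hybrid argument now gives an index $i$ and a circuit that predicts $G(\sigma)_i$ from the preceding output bits with probability at least $1/2+1/(2n)$. Fix the seed bits outside $S_i$ so as to preserve this probability. Every other output bit then depends on at most $3$ free bits, and has a circuit of constant size.

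After undoing the shift $u_i$, we have a circuit of size $\operatorname{poly}(k,1/\varepsilon)$ that agrees with $g$ on a fraction at least $1/2+1/(2n)$ of its inputs. Since $n$ is polynomial in $k/\varepsilon$,
$$2(1-\varepsilon)^m\le2e^{-k/\varepsilon}<\frac1{2n}.$$
The XOR lemma gives the required circuit for $f$. ∎
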